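# Inner spike and slab mixtures with stable weights empty the spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** An atom in the base measure of a nonparametric prior is meant to collect the units that follow a known baseline behaviour. We show that it can fail completely to do so once the units are observed with noise. We consider Gaussian location mixtures directed by a normalized σ-stable or a Pitman–Yor process with spike and slab base measure, and data generated by a point mass at the spike together with compactly supported non-null effects satisfying a mild density condition. Our results are: i) along a set of sample sizes of positive lower logarithmic density, and of density one for one-sided effects, the posterior of the null proportion concentrates at zero, whatever its true value; ii) along the same set the density is estimated at a nearly parametric rate, yet the Bayesian false discovery rule rejects every hypothesis; iii) on a subset of positive lower density, the outer spike and slab model with a hyperprior recovers the true proportion.

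## 1. Introduction

In many large studies most units follow a known baseline, and the aim is to find out how many do not, and which ones. Bayesian nonparametric models represent the baseline by a point $x_0$ with positive prior probability. The *outer* spike and slab model sets

$$\tilde Q=\zeta\delta_{x_0}+(1-\zeta)Q^*,\tag{1}$$

where $Q^*$ is a discrete random probability measure with diffuse mean $P^*$. The *inner* model is a discrete random probability measure $\tilde P$ with base measure

$$P_0=\zeta\delta_{x_0}+(1-\zeta)P^*.\tag{2}$$

Inner models based on the Dirichlet process were used for multiple testing by Bogdan et al. (2008) and Kim et al. (2009). Canale et al. (2017) developed the construction for the Pitman–Yor (PY) process, and Canale et al. (2021) for homogeneous normalized random measures with independent increments (hNRMIs). Both papers find numerically that the inner model adapts to the proportion of baseline units even when $\zeta$ is badly chosen. In the σ-stable experiments of the second paper, the draws from $\tilde P$ are observed. In the motivating applications they are latent, and the spike competes with slab atoms close to it. Whether the posterior then learns the baseline proportion is the question addressed here.

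Existing asymptotic theory does not settle it. The proportion can be estimated consistently (Jin, 2008), but it is a discontinuous functional of the mixing measure. In a related model for p-values, Ghosal et al. (2008) show that the posterior cannot overestimate it, and they exclude underestimation by restricting the prior so that the functional becomes continuous. Nguyen et al. (2026) recover the mass of a neighbourhood of an isolated atom, which does not tell whether that mass sits on the spike. The inconsistency found by Miller and Harrison (2014) concerns the number of clusters, which can be wrong because of clusters of vanishing weight (Ascolani, 2026). The one in James (2008) concerns directly observed data, where the distribution itself is estimated wrongly.

We prove that the answer is negative for σ-stable and PY models, under mild conditions on the slab. The failure occurs for ordinary effect distributions, such as the uniform, and it goes in the harmful direction: the posterior concludes that essentially no unit is null.

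As in Rousseau and Mengersen (2011), the proof compares the prior masses of competing configurations near the truth. Here the number of relevant atoms diverges, and the comparison must be accurate to a factor $n^{o(1)}$. Moment matching and Gaussian quadrature are established tools for normal mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020; Ma et al., 2024), but their usual error bounds lose factors exponential in the number of atoms. We remove this loss by means of a commutator inequality.

Section 2 describes the model, Section 3 states the main results and Section 4 gives examples. Section 5 compares the inner and outer specifications. All proofs are in Section 6.

## 2. Stable random measures and spike and slab mixtures

Let $x_0=0$, $\zeta\in(0,1)$, $\sigma\in(0,1)$ and $\theta>-\sigma$. Denote by $\mathbb P_v$ the law of a completely random measure $\mu$ on $\mathbb R$ with Lévy intensity $v s^{-1-\sigma}ds\,P_0(dx)$. We write $\tilde P\sim \mathrm{PY}(\sigma,\theta;P_0)$ if $\tilde P$ is distributed as $\mu/\mu(\mathbb R)$ under the probability proportional to $\mu(\mathbb R)^{-\theta}\mathbb P_1$ (Pitman and Yor, 1997). The case $\theta=0$ is the σ-stable hNRMI. The inner mixture model is

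$$Y_i\mid X_i\overset{\rm ind}{\sim}N(X_i,1),\qquad X_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P\sim\mathrm{PY}(\sigma,\theta;P_0).\tag{3}$$

We denote the prior by $\Pi$ and the posterior by $\Pi(\cdot\mid Y^{(n)})$. For a finite signed measure $\lambda$, let $\lambda(\psi)=\int\psi\,d\lambda$ and $f_\lambda(y)=\int\varphi(y-x)\lambda(dx)$, where $\varphi$ is the standard normal density. The data are i.i.d. from $f_0=f_{G_0}$. We assume throughout:

- **(H1)** $P^*$ has a bounded density $p^*$, and $p^*(x)\ge ce^{-\kappa x^2/2}$ for some $c>0$ and $\kappa\in(0,\sigma)$.
- **(H2)** $G_0=\pi_0\delta_0+(1-\pi_0)F$, with $\pi_0\in(0,1)$ and $F(\{0\})=0$. The support $E$ of $F$ is a finite union of disjoint nondegenerate compact intervals. On each such interval $[a,b]$, the density $F'$ of the absolutely continuous part of $F$ satisfies Szegő's condition
$$\int_a^b\frac{\log F'(x)}{\sqrt{(x-a)(b-x)}}\,dx>-\infty .$$

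We call $G_0$ *one-sided* if $E\subset[0,\infty)$ or $E\subset(-\infty,0]$.

The relevant sample sizes are determined by $G_0$ alone. Let $\nu=\varphi^2/f_0$ and, with minima taken over monic polynomials of degree $j$, define

$$h_j=\min_pG_0(p^2),\qquad s_j=\frac1{j!}\min_p\Big(\int p^2\nu\Big)^{1/2},\qquad e_m=s_{2m}h_m .$$

One may think of $e_m$ as the error made in approximating $f_0$ with $m$ components.

**Proposition 1.** *We have $h_{j+1}\asymp h_j$ and $s_{j+1}\asymp s_j/\sqrt{j+1}$. Hence $e_m/e_{m+1}\asymp m$ and $\log e_m^{-2}\sim2m\log m$.*

With $\ell=\exp\sqrt{\log m}$, define the windows

$$\mathcal N_m^-=\{n:\ \ell/m\le ne_m^2\le\ell^{-2}\},\qquad \mathcal N_m^+=\{n:\ \ell\le ne_m^2\le m\}.$$

For large $m$ they are disjoint and each has length $(1-o(1))\log m$ on the logarithmic scale. By Proposition 1, each of the two families has logarithmic density $1/2$. Here the lower logarithmic density of a set $\mathcal N$ is $\liminf_n(\log n)^{-1}\sum_{k\le n,\,k\in\mathcal N}1/k$.

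## 3. Main results

Lemma 4 below provides a set $\mathcal M$ of integers, depending only on $G_0$, which contains at least one of $2k-1$ and $2k$ for every large $k$. If $G_0$ is one-sided, it contains all large integers. Put $\mathcal N^-=\bigcup_{m\in\mathcal M}\mathcal N_m^-$. Let $\mathcal N=\mathcal N^-\cup\bigcup_m\mathcal N_m^+$ if $G_0$ is one-sided, and $\mathcal N=\mathcal N^-$ otherwise. Thus $\mathcal N$ has lower logarithmic density at least $1/4$, and it has logarithmic density one in the one-sided case.

**Theorem 1.** *Under (H1) and (H2), in model (3), for every $\varepsilon>0$,*

$$\Pi\big(\tilde P(\{0\})>\varepsilon\mid Y^{(n)}\big)\longrightarrow0$$

*in probability as $n\to\infty$ in $\mathcal N$. In particular, the posterior of the null proportion is inconsistent. Along $\mathcal N$, the posterior of $f_{\tilde P}$ contracts at $f_0$ at the Hellinger rate $(\log n\log\log n/n)^{1/2}$.*

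The constants in the proof are uniform for $\zeta$ in compact subsets of $(0,1)$, and the argument uses only inequalities between prior masses. The theorem therefore also holds when $\zeta$ has a hyperprior supported on such a subset.

Let $l_i=\Pi(X_i=0\mid Y^{(n)})$. The usual Bayesian rule at level $\alpha\in(0,1)$ rejects the largest set of hypotheses $\{X_i=0\}$ over which the average of the $l_i$ is at most $\alpha$.

**Corollary 1.** *As $n\to\infty$ in $\mathcal N$, $\max_{i\le n}l_i\to0$ in probability. At every level $\alpha$, the rule rejects all $n$ hypotheses with probability tending to one, and its false discovery rate tends to $\pi_0$.*

The intuition is as follows. Near the truth, each sizeable jump of a stable random measure costs a negative power of $n$ in prior mass, and a jump placed on the spike costs as much as any other. A slab jump, however, has a free location. On $\mathcal N_m^+$ this freedom lets $m$ slab atoms fit the data, whereas a configuration using the spike needs $m+1$ atoms. On $\mathcal N_m^-$ it lets one atom move far away and take a very small weight, which the factor $s^{-\sigma}$ in the Lévy intensity rewards.

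The argument needs $\sigma>0$ and the scaling property of stable measures. It makes no claim about the Dirichlet or the normalized inverse Gaussian process. It also does not quantify the sample size at which the effect appears.

## 4. Notable special cases

### 4.1. σ-stable hNRMI

Take $\theta=0$ and a Laplace or Student slab, so that (H1) holds for every $\sigma$. Suppose that 99% of the effects are zero and the others are uniform on $[5,6]$. Despite this wide separation, the posterior of the null proportion concentrates at zero along a set of sample sizes of logarithmic density one.

### 4.2. Pitman–Yor process

For any $\theta>-\sigma$, a conjugate normal slab satisfies (H1) as soon as its variance exceeds $1/\sigma$. The theorem thus covers the customary vague slabs. Condition (H2) holds for beta and truncated normal effects, and for effects uniform on $[-b,-a]\cup[a,b]$. It allows $0\in E$, and it allows $F$ to have further atoms in $E$.

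## 5. Inner vs outer models a posteriori

In the outer model the spike is not a jump of the random measure and does not pay its price. This reverses the outcome.

**Theorem 2.** *Assume (H1) and (H2). In (3), replace $\tilde P$ by the measure $\tilde Q$ in (1), where $Q^*\sim\mathrm{PY}(\sigma,\theta;P^*)$ and $\zeta$ is independent of $Q^*$, with a continuous positive density on $(0,1)$. Then, for every $\varepsilon>0$,*

$$\Pi\big(|\zeta-\pi_0|>\varepsilon\mid Y^{(n)}\big)\longrightarrow0$$

*in probability as $n\to\infty$ in $\mathcal N^-$.*

Along $\mathcal N^-$, with the same data, slab and parameters $(\sigma,\theta)$, the outer posterior concentrates at $\pi_0$ and the inner posterior at $0$. The robustness of the inner model for directly observed samples therefore does not carry over to mixtures. We leave open the behaviour of the outer model outside $\mathcal N^-$.

## 6. Proofs

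Fix $B\ge1$ with $G_0([-B,B])=1$. The positive constants $C,c$ may change from line to line, and do not depend on $n$, on degrees of polynomials or on numbers of atoms. We write $\Delta(x)=\prod_{i<k}(x_k-x_i)$.

### 6.1. Proof of Proposition 1

The monic orthogonal polynomials $U_j$ of $G_0$ satisfy

$$U_{j+1}=(x-a_j)U_j-(h_j/h_{j-1})U_{j-1},\qquad |a_j|\le B,\quad h_j/h_{j-1}\le B^2.\tag{4}$$

If a compactly supported measure has a nonzero absolutely continuous part, then $\inf_jh_j/h_{j-1}>0$ (Dombrowski, 1978). This gives the first claim.

Write $\nu=e^{-V}$. Up to a constant, $V(y)=y^2/2+\log\int e^{xy-x^2/2}G_0(dx)$. Hence $|V'(y)-y|\le B$, $V''\ge1$, and each derivative of order at least two is bounded. Let $\chi_j$ be the orthonormal polynomials of $\nu$, with $y\chi_j=\beta_{j+1}\chi_{j+1}+\alpha_j\chi_j+\beta_j\chi_{j-1}$. Integration by parts gives Freud's identities

$$\int V'\chi_j^2\nu=0,\qquad \int V'\chi_j\chi_{j-1}\nu=j/\beta_j .$$

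Thus $|\alpha_j|\le B$ and $|\beta_j-j/\beta_j|\le B$, so $\beta_j\asymp\sqrt j$. Since $s_j/s_{j-1}=\beta_j/j$, the proposition follows. ∎

The same bounds place the zeros of $\chi_j$ in $[-C\sqrt j,C\sqrt j]$, so that

$$|\chi_j(y)|\le Ce^{Cj+\sqrt j|y|}.\tag{5}$$

### 6.2. Test functions

Consider the smooth functions $b$ which, with all their derivatives, are $O(e^{-\gamma y^2})$ for every $\gamma<1/2$. Let $\mathcal F$ be the space of their transforms, normed as follows:

$$\psi(x)=e^{-x^2/2}\int e^{xy}b(y)\,dy,\qquad\|\psi\|^2=\int b^2/\nu .$$

For compactly supported $\lambda$ we have $\lambda(\psi)=\int(b/\varphi)f_\lambda$, so the dual norm is $\|\lambda\|=(\int f_\lambda^2/f_0)^{1/2}$.

Multiplying $\psi$ by $x$ corresponds to applying $\mathsf A=-d/dy$ to $b$. If $\psi(z)=0$ with $z$ real, then $\psi/(x-z)\in\mathcal F$, since it corresponds to $e^{-zy}\int_y^\infty e^{zt}b(t)dt$.

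Fix $L\ge B$. Let $\mathcal P_j$ be the set of monic polynomials of degree $j$ with all roots in $[-L,L]$, and let $\Sigma(p)$ be the sum of the roots of $p$. Constants in this subsection depend on $L$.

**Lemma 1.** *Let $p\in\mathcal P_j$ and $\xi\in\mathcal F$.*

*(i) For real $z$, $\|(x-z)p\xi\|\ge\max\{1,\sqrt{j+1}-3L-|z|\}\,\|p\xi\|$.*

*(ii) If $q\in\mathcal P_i$, $i\le j$ and $|\Sigma(p)-\Sigma(q)|\le L(j-i)$, then $\|q\xi\|\le C(C/\sqrt j)^{j-i}\|p\xi\|$.*

*Proof.* (i) In $L^2(1/\nu)$ we have $\mathsf A^*=d/dy+V'$ and $\mathsf A^*\mathsf A-\mathsf A\mathsf A^*=V''\ge1$. Therefore

$$\|(\mathsf A-z)b\|^2\ge\|(\mathsf A-z)^*b\|^2+\|b\|^2 .$$

Let $z_1\le\dots\le z_j$ be the roots of $p$ and $z_{j+1}=z$. Let $b_0\ne0$ correspond to $\xi$, and set $b_i=(\mathsf A-z_i)b_{i-1}$ and $r_i=\|b_i\|/\|b_{i-1}\|\ge1$. From $\|b_i\|^2=\langle b_{i-1},(\mathsf A-z_i)^*b_i\rangle$ we get $\|(\mathsf A-z_i)^*b_i\|\ge r_i\|b_i\|$. Hence

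$$r_{i+1}\ge\sqrt{r_i^2+1}-|z_{i+1}-z_i| .$$

The map $r\mapsto\sqrt{r^2+1}$ is increasing and 1-Lipschitz on $[0,\infty)$, so $r_{j+1}\ge\sqrt{j+1}-\sum_i|z_{i+1}-z_i|$. This proves (i).

(ii) Let $p_k$ be the product of the first $k$ factors of $p$. By (i) and $j!/k!\ge(j/e)^{j-k}$,

$$\|p_k\xi\|\le(C_1/\sqrt j)^{j-k}\|p\xi\| .$$

Newton's formula gives $q=\sum_{k\le i}\gamma_kp_k$, with $\gamma_i=1$ and $\gamma_k=(2\pi\mathrm i)^{-1}\oint q/p_{k+1}$ for $k<i$. Integrate over the circle of radius $t=\sqrt j/(4C_1)$. Since $|\Sigma(q)-\Sigma(p_{k+1})|\le2L(j-k)$, expanding the logarithm of each factor gives, for large $j$,

$$|\gamma_k|\le t^{i-k}\exp\{2L(j-k)/t+Cj/t^2\}\le Ct^{i-k}2^{j-k}.$$

Summing the resulting geometric series proves (ii). For bounded $j$, the $\gamma_k$ are bounded and the claim is immediate. ∎

Let $\psi_j\in\mathcal F$ correspond to $b=\chi_j\nu$. These functions are orthonormal.

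**Lemma 2.** *(i) For distinct $x_1,\dots,x_d\in[-L,L]$,*

$$\det[\psi_{i-1}(x_k)]_{i,k\le d}\big/\Delta(x)\ge c^d\prod_{i<d}s_i .$$

*(ii) For $p\in\mathcal P_j$ there is $u\in\mathcal F$ with $\|pu\|\le C/s_j$ and $ce^{-x^2}\le u(x)\le Ce^{C|x|}$ on $\mathbb R$. For any $u$ satisfying bounds of this form, all $\xi\in\mathcal F$ and $|z|\le L+j^{1/4}$,*

$$|\xi(z)|\le Cs_j\,u(z)\,\|p\xi\|.\tag{6}$$

*Proof.* Let $\Xi$ be a $d\times d$ Hermitian random matrix with density proportional to $e^{-\operatorname{Tr}V(\Xi)}$. The Harish-Chandra–Itzykson–Zuber formula states that $\det[e^{x_iy_k}]/(\Delta(x)\Delta(y))$ is a constant multiple of the Haar average of $\exp\operatorname{Tr}(\operatorname{diag}(x)W\operatorname{diag}(y)W^*)$ over unitary $W$. Together with Andréief's identity it gives

$$\det[\psi_{i-1}(x_k)]=\Delta(x)\Big(\prod_{i<d}s_i\Big)e^{-\sum x_k^2/2}\;\mathbb E\,e^{\sum x_k\Xi_{kk}}.\tag{7}$$

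The constant is found by letting $x\to0$, because $\psi_i(x)=s_ix^i+O(x^{i+1})$.

Integration by parts gives $\mathbb E\operatorname{Tr}V'(\Xi)=0$, so $|\mathbb E\,\Xi_{kk}|\le B$. Jensen's inequality now proves (i).

The function $\operatorname{Tr}V(\Xi)-\operatorname{Tr}\Xi^2/2$ is convex. By the Bakry–Émery criterion and Herbst's argument, $\mathbb Ee^{x(\Xi_{11}-\mathbb E\Xi_{11})}\le e^{x^2/2}$ (Anderson et al., 2010, Sections 2.3 and 4.4). Taking $d=j+1$ and sending $j$ of the points to zero in (7), we obtain

$$\psi_j=s_jx^ju_j,\qquad e^{-x^2/2-B|x|}\le u_j(x)\le e^{B|x|}.$$

Moreover, if $b$ corresponds to $x^j\xi$, then $b$ annihilates the polynomials of degree less than $j$. Hence $|\xi(0)|=s_j|\int\chi_jb|\le s_j\|x^j\xi\|$.

Let $a$ be the mean of the roots of $p$, with $a=0$ if $j=0$, and put $(\tau\psi)(x)=e^{a(x-a)}\psi(x-a)$. Up to a constant factor, $\tau$ corresponds to $b\mapsto e^{-ay}b(y-2a)$. Since $V(y+2a)-V(y)=2ay+O(1)$, we have $\|\tau\psi\|\asymp\|\psi\|$. Lemma 1(ii) gives $\|p\xi\|\asymp\|(x-a)^j\xi\|$. Consequently $u=\tau u_j$ has the required properties, and

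$$|\xi(a)|\le Cs_j\|p\xi\|\quad\text{for all }\xi\in\mathcal F.\tag{8}$$

To prove (6), put $t=\xi(z)/u(z)$ and write $\xi-tu=(x-z)\xi_1$. For large $j$, Lemma 1(i) gives $\|p\xi_1\|\le2j^{-1/2}(\|p\xi\|+C|t|/s_j)$. Evaluating at $a$ and using (8),

$$|t|u(a)\le Cs_j\|p\xi\|+Cj^{-1/4}\big(s_j\|p\xi\|+|t|\big).$$

This proves (6) for large $j$. For bounded $j$, use $|\xi(z)|\le C\|\xi\|\le C\|p\xi\|$. ∎

### 6.3. Moment matching

From now on $m$ is large and $n\in\mathcal N_m^-\cup\mathcal N_m^+$. Then $\log n\sim2m\log m$, so $(\log m)^{Cm}$ and $\ell^{Cm}$ are both $n^{o(1)}$. Put

$$\rho_0=\sqrt{m/n},\qquad R_n=\sqrt{2\log n}+B .$$

The mass of $f_0$ outside $[-R_n,R_n]$ is $o(1/n)$.

Let $M$ be the even element of $\{m,m+1\}$. Let $u$ be the function constructed in Lemma 2(ii) for $p=U_M^2$ and $L=B$. Write $\bar G(dx)=u(x)G(dx)$ and $|p|_0^2=\bar G_0(p^2)\asymp G_0(p^2)$. By (4), $|\Sigma(U_{i+1})-\Sigma(U_i)|\le B$, so Lemma 1(ii) yields

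$$\|U_iU_ku\|\le C(C/\sqrt m)^{2M-i-k}/s_{2M},\qquad i,k\le M.\tag{9}$$

Expand in the $U_i$ and use Proposition 1. For arbitrary polynomials $p,q$ of degree at most $m$, this gives

$$\|pqu\|\le Ce_m^{-1}(C/\sqrt m)^{2m-\deg p-\deg q}|p|_0|q|_0.\tag{10}$$

We say that a compactly supported positive measure $G$ *matches $G_0$ to order $d$ with error $\eta$* if

$$|(\bar G-\bar G_0)(pq)|\le\eta\,m^{-(d-\deg p-\deg q)/4}|p|_0|q|_0$$

whenever $\deg p,\deg q\le m$ and $\deg p+\deg q\le d$. If the error is not mentioned, it is $o(1)$.

Distances are measured by

$$[\lambda]^2=\int\Phi(f_\lambda/f_0)f_0,\qquad\Phi(g)=\frac{g^2}{1+|g|}.$$

The function $\Phi$ is convex and $\sqrt\Phi$ is subadditive. Hence $[\cdot]$ obeys the triangle inequality, and $[t\lambda]^2\le t[\lambda]^2$ for $t\in[0,1]$. Also $[\lambda]\le\|\lambda\|$ and $[\lambda]^2\le\|f_\lambda\|_1\le2[\lambda]+2[\lambda]^2$.

For positive $G$, $[G-G_0]$ is equivalent to the Hellinger distance between $f_G$ and $f_0$, and $[G-G_0]\to0$ implies weak convergence. Moreover $[tG]\le|t|+[G-G_0]$ for $|t|\le1$. So if $[G-G_0]\le\rho$, rescaling any part of $G$ by a factor $1+O(\rho)$ keeps it within $O(\rho)$ of $G_0$.

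**Lemma 3.** *Let $G$ be a finite positive measure with $[G-G_0]\le\rho$, where $\rho_0\le\rho\le m^2/\sqrt n$.*

*(i) $G(|x|>R_n)\le C\rho^2$ and $G(|x|>\sqrt{(\log n)/2})\le n^{-3/4+o(1)}$.*

*(ii) $f_G\ge(1-n^{-1/2+o(1)})f_0$ on $[-R_n,R_n]$. If $G(\mathbb R)=1$, then $\int f_0\log(f_0/f_G)\le C\rho^2$.*

*(iii) If $0\le D\le G$ and $D(\mathbb R)\le n^{-1/2-\epsilon}$ for a fixed $\epsilon>0$, then $[D]\le C\rho$.*

*(iv) If $G$ is supported in $[-R_n,R_n]$, then $\sum_{i<2m}\{(G-G_0)(\psi_i)\}^2\le C\rho^2$. In this case, for $2m-10\le d<2m$, $G$ matches $G_0$ to order $d$ with error $C\rho e_m^{-1}m^{d/2-m}$.*

*Proof.* Put $g=f_G/f_0-1$.

(i) Since $1+g\le2+2\Phi(g)$, we have $\int_{|y|>R_n}f_G\le C\rho^2$. A unit normal density centred in the first region gives $\{|y|>R_n\}$ mass at least $1/2$. One centred in the second region gives it mass at least $n^{-1/4-o(1)}$.

(ii) For the lower bound we use only positivity and $\|f_G-f_0\|_1\le C\rho$. The Fourier transform of $f_G-f_0$ is bounded by $\min(C\rho,3e^{-t^2/2})$. By inversion, the entire function $(f_G-f_0)/\varphi$ is bounded by $n^{-1/2+o(1)}$ on the complex disc of radius $\sqrt m$. By Cauchy's estimates, its Taylor polynomial of degree $4m-1$ is bounded on $[-R_n,R_n]$ by

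$$n^{-1/2+o(1)}\,4m\,(R_n/\sqrt m)^{4m}=n^{-1/2+o(1)}.$$

Now $f_G/\varphi=\int e^{xy-x^2/2}G(dx)$ dominates each of its Taylor polynomials of odd degree. The Taylor remainder of $f_0/\varphi$ is at most $e^{BR_n}(BR_n)^{4m}/(4m)!=n^{-1+o(1)}$. Since $f_0/\varphi\ge\pi_0$, the lower bound follows.

The divergence equals $\int\{g-\log(1+g)\}f_0$. Where $g\ge-1/2$, the integrand is at most $C\Phi(g)f_0$. Elsewhere $|y|>R_n$, and $\log(f_0/f_G)\le C(1+|y|)$ because $G([-2B,2B])\ge1/2$. That region contributes $O(1/n)$.

(iii) Let $g_D=f_D/f_0$. The lower bound in (ii) applies to $G-D$, so $g\ge g_D-\eta$ on $[-R_n,R_n]$, with $\eta=n^{-1/2+o(1)}$. There $\Phi(g_D)\le4\Phi(g)+2\eta g_D$. Elsewhere $g\ge g_D-1$, so $\Phi(g_D)\le4\Phi(g)+2$. Hence $[D]^2\le4\rho^2+2\eta D(\mathbb R)+2/n\le C\rho^2$.

(iv) Suppose that $\psi\in\mathcal F$ satisfies

$$\|\psi\|\le K,\qquad|b(y)/\varphi(y)|\le Ke^{C(m+\sqrt m|y|)}.\tag{11}$$

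Then $|(G-G_0)(\psi)|\le\int|b/\varphi|\,|g|f_0\le CK\rho$. Indeed, the set $\{|g|\le1\}$ contributes at most $\sqrt2K\rho$. The set $\{g>1,|y|\le3R_n\}$ contributes at most $Kn^{o(1)}\rho^2$. On the remaining set $gf_0\le2\varphi(|y|-R_n)$, and the contribution is at most $K/n$.

By (5) and $\nu\le\varphi/\pi_0$, condition (11) holds with $K=1$ for unit linear combinations of $\psi_0,\dots,\psi_{2m-1}$. This proves the first claim.

For the second claim it suffices to check (11) for $U_iU_ku$, with $K$ the right side of (9), and then to expand as for (10). This function is a combination of the $\tau(\psi_{2M}/x^r)/s_{2M}$, for $2M-i-k\le r\le2M$, with coefficients at most $C^m$. Up to sign, $\psi_{2M}/x^r$ corresponds to the $r$-fold primitive of $\chi_{2M}\nu$ vanishing at $\pm\infty$. For $r\ge1$, its modulus is at most

$$\int_0^\infty\frac{t^{r-1}}{(r-1)!}\,e^{C(m+\sqrt m(|y|+t))}\varphi(y)e^{-t^2/2}dt\le m^{-r/2}e^{C(m+\sqrt m|y|)}\varphi(y),$$

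by (5) and $t^{r-1}/(r-1)!\le m^{-(r-1)/2}e^{\sqrt mt}$. The case $r=0$ is (5) itself. Applying $\tau$ only changes the constant $C$. ∎

The next lemma shows that an atom at the spike cannot replace an atom with a free location.

**Lemma 4.** *There is a set $\mathcal M$ as described in Section 3 such that the following holds for every sufficiently large fixed $L\ge4B$.*

*(i) If $G$ matches $G_0$ to order $2k$, with $k<m$, and $\deg q\le k-i$, then $\bar G(q^21_{|x|>L})\le2(B/L)^{2i}|q|_0^2$. In particular, $\bar G(q^21_{[-L,L]})\ge|q|_0^2/2$ when $\deg q<k$.*

*(ii) If $m\in\mathcal M$ and $G$ matches $G_0$ to order $2m-2$, then every monic $p$ of degree $m-1$ satisfies*

$$\max\{|p(0)|,\;G(p^21_{[-L,L]})\}\ge c^m .$$

*(iii) If $G_0$ is one-sided, $G$ matches $G_0$ to order $2m-1$ and $G(\{0\})>0$, then $G$ has at least $m+1$ support points.*

*Proof.* Part (i) follows from $\bar G(x^{2i}q^2)\le2|x^iq|_0^2\le2B^{2i}|q|_0^2$.

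Let $\bar U_k$ be the monic orthogonal polynomials of $\bar G_0$. Since $u\asymp1$ on $[-B,B]$,

$$\bar U_{k+1}(0)=-\bar a_k\bar U_k(0)-\bar b_k\bar U_{k-1}(0),\qquad|\bar a_k|\le B,\quad c\le\bar b_k\le B^2 .$$

Call $k$ *regular* if $|\bar U_k(0)|\ge c_0|\bar U_{k-1}(0)|$, where $c_0$ is a small constant. If $k$ is not regular, the recurrence shows that $k+1$ is regular, and that $\bar U_{k+1}(0)$ and $\bar U_{k-1}(0)$ have opposite signs. The latter is impossible in the one-sided case, where all zeros lie on one side of the origin. Let $m\in\mathcal M$ if $m-1$ is regular. The values $m=M-1$ and $m=M$ share the same $u$, so $\mathcal M$ has the stated properties.

We claim that there is a small $\gamma>0$, depending only on $G_0$, with the following property. If $k\in\{m-1,m\}$ is regular, $p$ is monic of degree $k$, and

$$|\bar G_0(p\bar U_{k-i})|\le\gamma^i|p|_0|\bar U_{k-i}|_0,\qquad1\le i\le k,\tag{12}$$

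then $|p(0)|\ge c^m$. Indeed, Parseval's identity gives $|p|_0\le2|\bar U_k|_0$, so the coefficient of $\bar U_{k-i}$ in $p$ has modulus at most $2(B\gamma)^i$. Regularity and the backward recurrence give $|\bar U_{k-i}(0)|\le C^i|\bar U_k(0)|$. Hence $|p(0)|\ge|\bar U_k(0)|/2$ for small $\gamma$, and the case $i=k$ gives $|\bar U_k(0)|\ge C^{-k}$.

For (ii), we may assume $\bar G(p^21_{[-L,L]})\le(\gamma/8)^{2m}|p|_0^2$, because $|p|_0^2\ge c^m$. Split $\bar G(p\bar U_{m-1-i})$ at $|x|=L$, and use the Cauchy–Schwarz inequality, part (i) and matching. This gives

$$\frac{|\bar G_0(p\bar U_{m-1-i})|}{|p|_0|\bar U_{m-1-i}|_0}\le\sqrt2(\gamma/8)^m+2(B/L)^i+o(1)m^{-i/4}\le\gamma^i$$

when $L\ge8B/\gamma$. The claim applies.

For (iii), suppose that $G$ has at most $m$ support points. A monic $p$ of degree $m$ vanishing on them satisfies (12) with $k=m$, by matching. But $p(0)=0$, a contradiction. ∎

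Put $H_k=h_0\cdots h_{k-1}$, and define $H_k(G)$ in the same way for other measures. Heine's formula states that $H_k(G)=\int\Delta^2\,dG^{\otimes k}/k!$. For a set $S$ of atoms with weights $w_i$ and locations $x_i$, let $H(S)=\Delta(x_S)^2\prod_Sw_i$.

**Lemma 5.** *Let $j=m-6$. Suppose that $G$ consists of at most $N$ atoms and matches $G_0$ to order $2m-10$ with error $O(m^{-5/2})$. Then there is a set $S$ of $j$ atoms of $G$ in $[-L,L]\setminus\{0\}$ with*

$$H(S)\ge C^{-m(N-j+1)}H_j,\qquad\prod_Sw_i\ge C^{-m(N-j+1)}m^{-m}.\tag{13}$$

*Proof.* Let $G'$ be the restriction of $G$ to $[-L,L]\setminus\{0\}$. For monic $p$ of degree $i<j$, Lemma 4(i) applied to $xp$ gives $G'(p^2)\ge ch_i$. Hence $H_j(G')\ge c^mH_j$. By Heine's formula, some $S$ has $H(S)\ge c^mH_j/\binom Nj$. Since $\binom Nj\le m^{N-j}$, the first bound follows.

Let $E^+$ be the open $m^{-2}$-neighbourhood of $E$. Let $W$ be the polynomial with leading coefficient $-1$ and simple zeros at the endpoints of $E^+$. It is positive exactly on $E^+$, and at least $cm^{-2}$ on $E$. If $p\ne0$, $p(0)=0$ and $\deg p\le m-5-\deg W$, then

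$$\bar G(Wp^2)\ge(cm^{-2}-Cm^{-5/2})|p|_0^2>0 .$$

No such $p$ can vanish at all the atoms in $E^+$. Therefore at most $N-m+C$ atoms lie outside $E^+$.

Let $\varpi$ be the sum of the arcsine laws on the intervals of $E$. Let $K(x)=\sup_{\deg p<j}p(x)^2/\varpi(p^2)$, which is the sum of the squares of its first $j$ orthonormal polynomials. Comparison with the Chebyshev polynomials of each interval gives $K\le Cm$ on $E^+$ and $K\le C^m$ on $[-L,L]$. By Hadamard's inequality,

$$\Delta(x_S)^2\le H_j(\varpi)\prod_SK(x_i)\le H_j(\varpi)\,m^mC^{m(N-j+1)}.$$

Let $g$ be the density, with respect to $\varpi$, of the absolutely continuous part of $G_0$. Heine's formula, Jensen's inequality and (H2) give

$$H_j\ge H_j(\varpi)\exp\int K\log g\,d\varpi\ge c^mH_j(\varpi).$$

Dividing $H(S)$ by $\Delta(x_S)^2$ proves the second bound. ∎

### 6.4. Upper bounds on prior mass

Let $\mathbb M(dv,d\mu)=v^{\theta/\sigma-1}dv\,\mathbb P_v(d\mu)$ and $T=\mu(\mathbb R)$. If $\mu\sim\mathbb P_v$, then $t\mu\sim\mathbb P_{vt^\sigma}$. A change of variables therefore gives, for a constant $C_0$,

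$$\mathbb M(\mu/T\in\mathcal A,\ T\in dt)=C_0\,\Pi(\mathcal A)\,t^{\theta-1}dt.\tag{14}$$

Set

$$\delta=\frac{\sigma-\kappa}{12},\qquad\omega=n^{-1/2-\delta},\qquad\bar v=n^{-\delta}\omega^\sigma .$$

Write $\mu=G+D$, where $G$ collects the jumps larger than $\omega$, and let $N$ be their number. Under $\mathbb P_v$, $G$ and $D$ are independent. Define

$$Z_k(A)=\int_0^{\bar v}v^{k+\theta/\sigma-1}\,\mathbb P_v\big(N=0,\ n[D]^2\le A\big)\,dv,\qquad Z_k=Z_k(m).$$

For $k\ge1$ and $A\ge m$,

$$Z_{k+1}(A)\le\bar vZ_k(A),\quad Z_k(A)\le(A/m)^{k\sigma+\theta}Z_k,\quad Z_k\le Cn^2Z_{k+1},\quad Z_m\ge n^{-Cm}.\tag{15}$$

The second inequality follows on multiplying $\mu$ by $m/A$. The last two hold because, for $v\le n^{-2}$, we have $T\le1/n$ with probability at least $1/2$.

The large jumps will contribute the common factor

$$\Omega=m^{\sigma m}H_m^{-2}\prod_{i<2m}(s_i\sqrt n)^{-1}\ge e^{-C\log^2n}.$$

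By Proposition 1 and the definition of the windows, $h_{m-k}$ and $s_{2m-k}\sqrt n$ are $e^{O(m)}$ for bounded $k$. So deleting a bounded number of the last factors from either product changes $\Omega$ only by a factor $e^{O(m)}$.

Call $\mu$ *typical* if $D(\mathbb R)\le\omega\log^3n$. Given a constant $c_1>0$, call a jump of $G$ *heavy* if its size is at least $c_1^m/N$.

**Lemma 6.** *Let $m\le A\le Cm^3$ and $\mathcal U=\{n[\mu-G_0]^2\le A\}$.*

*(i) For typical $\mu\in\mathcal U$, $G$ is supported in $[-R_n,R_n]$, and both $n[G-G_0]^2$ and $n[D]^2$ are at most $CA$.*

*(ii) The part of $\mathcal U$ where $v>\bar v$ or $\mu$ is not typical has $\mathbb M$-measure at most $e^{-(\log^3n)/2}$.*

*(iii) Let $m-6\le k\le m$ and $r\in\{0,1\}$. In the rest of $\mathcal U$, the set where $N\ge k+r$ and there are at least $k$ heavy jumps has measure at most*

$$(CA/m)^{Cm}\,n^{-r\delta}\,\Omega Z_k .$$

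*For $k=m-6$ and $r=0$, the bound holds without these two conditions.*

*Proof.* Part (i) follows from Lemma 3(i) and (iii), since $\omega\gg A/n$.

(ii) The Laplace transform of a stable variable gives $\mathbb P_v(\mu(I)\le t)\le\exp\{1-cvP_0(I)t^{-\sigma}\}$. Take $I=\{|x|>\sqrt{(\log n)/2}\}$, for which $P_0(I)\ge n^{-\kappa/4-o(1)}$. By Lemma 3(i),

$$\mathbb P_v(\mathcal U)\le\exp\{1-n^{\delta-o(1)}v/\bar v\}.$$

This disposes of $v>\bar v$. For $v\le\bar v$ we have $\mathbb E_ve^{D(\mathbb R)/\omega}-1\le Cv\omega^{-\sigma}$. So $\mu$ fails to be typical with probability at most $Cv\omega^{-\sigma}e^{-\log^3n}$. We may integrate this against $v^{\theta/\sigma-1}$, because $\theta>-\sigma$.

(iii) Let $j=m-6$. Since $ne_m^2\ge1/m$, Lemma 3(iv) shows that Lemma 5 applies to $G$. Thus $N\ge j$, and some set $S$ of $j$ slab jumps satisfies (13). Fix the other $N-j$ jumps and consider the map

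$$(w_i,x_i)_{i\in S}\longmapsto\Big(\sum_{i\in S}w_i\psi_a(x_i)\Big)_{a<2j}.$$

By Lemma 2(i), it is injective when the locations are ordered. By the confluent form of the same bound, its Jacobian has modulus at least

$$c^m\,\Delta(x_S)^4\prod_Sw_i\prod_{a<2j}s_a=c^m\,\frac{H(S)^2}{\prod_Sw_i}\prod_{a<2j}s_a .$$

By Lemma 3(iv), the admissible configurations are mapped into a ball of radius $C\sqrt{A/n}$, whose volume is at most $\{CA/(mn)\}^j$. Using (13) and the boundedness of $p^*$, their mass under $\prod_Sw_i^{-1-\sigma}dw_iP_0(dx_i)$ is at most

$$(CA/m)^m\,C^{m(N-j+1)}\,\Omega .$$

Among the other jumps, $k-j\le6$ can be taken heavy, and each of these integrates to at most $C^mN$. Each of the remaining $N-k$ integrates to at most $\omega^{-\sigma}/\sigma$. By the Poisson structure of the jumps, the required measure is at most

$$(CA/m)^m\,\Omega\sum_{N\ge k+r}C^{m(N-j+1)}\omega^{-\sigma(N-k)}Z_N(CA).$$

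Now apply (15). Since $\bar v\omega^{-\sigma}=n^{-\delta}$, the series is dominated by a geometric one with ratio $C^mn^{-\delta}=o(1)$. ∎

### 6.5. Lower bounds on prior mass

Let $d=2m-1$ if $n\in\mathcal N_m^-$, and $d=2m$ if $n\in\mathcal N_m^+$. Let $I=[-2L,R]$, where $2L\le R\le2\ell$ in the first case and $R=2L$ in the second. Put $p=U_mU_{d-m}$.

Let $\mathcal T\subset L^2(1/f_0)$ be the $d$-dimensional space spanned by $\varphi(\cdot-z)$ at the roots $z$ of $p$, together with $\varphi'(\cdot-z)$ at double roots. Let $\Lambda(G)$ be the orthogonal projection of $f_G$ on $\mathcal T$.

A nonzero $t\in\mathcal T$ is $\varphi$ times an exponential polynomial with at most $d-1$ real zeros. By the variation diminishing property of the Gaussian kernel, $x\mapsto\int\varphi(y-x)t(y)/f_0(y)\,dy$ also has at most $d-1$ real zeros. The coordinates of $\Lambda(\delta_x)$ thus form a Chebyshev system.

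We use the Markov–Krein theory of such systems (Karlin and Studden, 1966, Chapter II). The *index* of a discrete measure on $I$ counts interior atoms as $1$ and endpoints as $1/2$. The cone $\{\Lambda(G):G\ge0\text{ on }I\}$ is closed and has these properties:

- Each boundary point is represented by a measure of index less than $d/2$.
- Each interior point is represented by $m$ interior atoms if $d=2m$, and by $m-1$ interior atoms and the right endpoint if $d=2m-1$.
- Each interior point has a representation of index at most $(d+1)/2$ which charges any prescribed point of $I$.

**Lemma 7.** *The ball $\mathcal B\subset\mathcal T$ with centre $\Lambda(G_0)$ and radius $\rho_0$ lies in the interior of the cone. Every $G\ge0$ on $I$ with $\Lambda(G)\in\mathcal B$ satisfies $\|G-G_0\|\le C\rho_0$ and matches $G_0$ to order $d-1$.*

*Proof.* By (9), $\|pu\|\le C/s_d$. Duality and (6) give

$$\operatorname{dist}(f_G,\mathcal T)=\sup_{\|p\xi\|\le1}G(p\xi)\le Cs_d\,\bar G(|p|).$$

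By (4), $|p|\le CR(U_{m-1}^2+U_{m-2}^2)$ on $I$. Hence (10) and the definition of the windows give

$$\operatorname{dist}(f_G,\mathcal T)\le CR\,m^{m-d/2}\big(e_m+\|G-G_0\|/m\big)\le C\rho_0+o(1)\|G-G_0\| .$$

This applies to $G_0$ as well. It follows that $\|G-G_0\|\le C\rho_0$ when $\Lambda(G)\in\mathcal B$. By (10), $G$ then matches $G_0$ to order $d-1$ with error $C\ell^{-1/2}$.

Suppose that such a $G$ has index less than $d/2$. Then its support consists of zeros of a product $p_1p_2$ of degree at most $d-1$, where

$$p_1=(x+2L)^{\epsilon_1}q,\qquad p_2=(R-x)^{\epsilon_2}q,\qquad\epsilon_1,\epsilon_2\in\{0,1\},\quad q\ne0 .$$

Both linear factors are positive and vary by a bounded ratio on $[-B,B]$. So $\bar G_0(p_1p_2)\ge c|p_1|_0|p_2|_0$ while $\bar G(p_1p_2)=0$, which contradicts matching. Thus $\mathcal B$ contains no boundary point, and its centre belongs to the cone. ∎

Consider a measure $G=\sum_{i\le m}w_i\delta_{x_i}$ on $I$ with $\Lambda(G)\in\mathcal B$ and $x_1,\dots,x_{m-1}\in[-2L,2L]$. We record three facts.

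**(a)** Matching applied to $\prod_{k\ne i}(x-x_k)^2$ gives $w_i\ge(C\ell)^{-2m}>\omega$ for all $i$.

**(b)** Let $S$ consist of all $m$ atoms if $d=2m$, and of the first $m-1$ atoms otherwise. Matching gives $\bar G(U_i^2)\le Ch_i$ for $i<m$, so $H(S)\le C^mH_m$. Since $G(\mathbb R)\le2$, the inequality of arithmetic and geometric means gives $\prod_Sw_i\le C^mm^{-m}$.

**(c)** Regard $\Lambda$ as a function of all the weights and of the locations in $S$. Its Jacobian has modulus at most

$$C^m\,\Gamma\,\frac{H(S)^2}{\prod_Sw_i}\prod_{i<d}s_i ,$$

where $\Gamma=1$ if $d=2m$, and $\Gamma=\prod_{i<m}(x_m-x_i)^2$ otherwise.

To prove (c), list the locations as $z_1,\dots,z_d$, taking those in $S$ twice and $x_m$ last. Replace the partial derivatives of $f_G$ by the successive divided differences of $x\mapsto\varphi(\cdot-x)$ at these nodes. This extracts the factor $\Gamma\Delta(x_S)^4\prod_Sw_i$. The distance of the divided difference of order $i$ from the span of the earlier ones is

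$$\sup\Big\{|\xi(z_{i+1})|:\ \Big\|\xi\prod_{k\le i}(x-z_k)\Big\|\le1\Big\}.$$

By Lemma 2(ii) with $2L$ in place of $L$, this is at most $Cs_i$, apart from a factor $e^{C\ell}\le C^m$ at the last node. Projection does not increase volume, so (c) follows.

**Lemma 8.** *Let $\underline\pi=\Pi([\tilde P-G_0]\le C\rho_0)$, with $C$ large enough. Then*

$$\underline\pi\ge c^m\sqrt n\,\Omega Z_m\ \text{ on }\mathcal N_m^+,\qquad\underline\pi\ge c^m\ell^{2\sigma m}\sqrt n\,\Omega Z_m\ \text{ on }\mathcal N_m^- .$$

*Proof.* Let $J$ be the mass, under $\prod w_i^{-1-\sigma}dw_iP_0(dx_i)$, of the configurations of $m$ jumps larger than $\omega$, with ordered locations, for which $\|G-G_0\|\le C\rho_0$. Adding small jumps with $[D]\le\rho_0$ gives $\mathbb M([\mu-G_0]\le C\rho_0)\ge JZ_m$. On this set $|T-1|\le C\rho_0$, so (14) yields $\underline\pi\ge c\rho_0^{-1}JZ_m$.

The ball $\mathcal B$ has volume at least $(c/\sqrt n)^d$. If $d=2m$, each of its points is represented by $m$ atoms in $(-2L,2L)$. The area formula and (a)–(c) give $J\ge c^m\Omega$.

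If $d=2m-1$, fix $R\in[\ell,2\ell]$. Each point of $\mathcal B$ is represented by $m$ atoms with $x_m=R$. By Lemma 4(i), the other $m-1$ atoms lie in $[-L,L]$. Matching gives $w_mu(R)U_{m-1}(R)^2\le C^m$, so $w_m\le C^mR^{-2m}$. Since $\Gamma\le(2R)^{2m}$ and $p^*(R)\ge c^m$,

$$w_m^{-1-\sigma}p^*(R)/\Gamma\ge c^m\ell^{2\sigma m}.$$

Apply the area formula with (a)–(c) for fixed $R$, and then integrate over $R$. This gives $J\ge c^m\ell^{2\sigma m}\Omega$. ∎

### 6.6. Proof of Theorem 1

Put $A_0=m\log^2m\asymp\log n\log\log n$, and let $\mathcal K(A)$ be the set of probability measures $G$ with $n[G-G_0]^2\le A$. We first reduce the problem to prior masses, by the testing method described in Ghosal and van der Vaart (2017, Chapter 8).

**Lemma 9.** *Let $\Pi$ be any prior on mixing distributions, and let $\underline\pi=\Pi(\mathcal K(Cm))\ge e^{-C\log^2n}$. Suppose that*

$$\Pi(\mathcal K(A))\le n^C(CA/m)^{Cm}\underline\pi\qquad\text{for }m\le A\le4m^3,\tag{16}$$

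$$\Pi(\mathcal A\cap\mathcal K(A_0))\le(\log m)^{-2m}\underline\pi.\tag{17}$$

*Then the posterior probability of $\mathcal A\cup\mathcal K(A_0)^c$ tends to zero in probability.*

*Proof.* Let $\mathcal L$ be the likelihood ratio with respect to $f_0$. By Lemma 3(ii), $\mathbb E\log^+(1/\mathcal L)\le Cm$ on $\mathcal K(Cm)$. The inequalities of Jensen and Markov give $\int\mathcal L\,d\Pi\ge(\log m)^{-m}\underline\pi$ with probability tending to one. Since $\mathbb E\mathcal L=1$, (17) disposes of $\mathcal A\cap\mathcal K(A_0)$.

Consider the shell $\mathcal K(4A)\setminus\mathcal K(A)$ for $A\ge A_0$, and put $\rho=\sqrt{A/n}$. Define

$$[f]_*^2=\int_{|y|\le R_n}\Phi(f/f_0)f_0+\Big|\int_{|y|>R_n}f\Big| .$$

This has the same convexity and triangle properties as $[\cdot]$, and $[f_G-f_0]_*^2$ differs from $[G-G_0]^2$ by at most $3/n$.

Since $|f_G(z)|\le e^{|z|^2/2}$ on $\mathbb C$, a Taylor polynomial of degree $C\log n$ approximates $f_G$ within $n^{-2}$ on $[-R_n,R_n]$. Hence every $f_G-f_0$ is within $[\cdot]_*$-distance $n^{-1/2}$ of a fixed linear space of dimension $O(\log n)$. In that space, $K=\{[f]_*\le3\rho\}$ is a symmetric convex body. It is covered by $(3/t)^{\dim}$ translates of $tK\subset\{[f]_*\le3\sqrt t\rho\}$.

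Taking $t$ to be a small constant, we cover the shell by $n^C$ convex sets $\{G:[f_G-f_{G_i}]_*\le\rho/2\}$ with centres $G_i$ in the shell. Each is at Hellinger distance at least $c\rho$ from $f_0$. Against such a convex set there is a test with both error probabilities at most $e^{-cn\rho^2}$ (Ghosal and van der Vaart, 2017, Appendix D).

Combine these tests over $A=4^iA_0$, $i\ge0$. The total type I error is at most $\sum_An^Ce^{-cA}=o(1)$. On the acceptance event, the integrated likelihood of $\mathcal K(A_0)^c$ has expectation at most $\sum_Ae^{-cA}\Pi(\mathcal K(4A))$. Use (16) for $A\le m^3$ and the bound $1$ otherwise. Since $A_0\gg\log n$ and $m^3\gg\log^2n$, the sum is at most $e^{-cA_0}\underline\pi$, which suffices. ∎

We now verify the hypotheses for $\mathcal A=\{\tilde P(\{0\})>\varepsilon\}$. Lemma 8 and (15) give $\underline\pi\ge e^{-C\log^2n}$, so the set in Lemma 6(ii) is negligible. By (14), for any event $\mathcal E$,

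$$\Pi(\mathcal E)\le C\sqrt n\;\mathbb M\big(\mu/T\in\mathcal E,\ |T-1|\le n^{-1/2}\big).\tag{18}$$

If $\mathcal E\subset\mathcal K(A)$, the measures on the right satisfy $n[\mu-G_0]^2\le CA$. Lemma 6(iii) with $k=m-6$, together with (15) and Lemma 8, therefore proves (16).

Now take $\mathcal E=\mathcal A\cap\mathcal K(A_0)$ and a typical $\mu$ in (18). Its large jumps satisfy $G(\{0\})\ge\varepsilon/2$. By Lemmas 6(i) and 3(iv), $G$ matches $G_0$ to order $d-1\ge2m-2$, with error $C\ell^{-1/2}\log m=o(1)$.

Since $m\in\mathcal M$ and $G(\{0\})\ge\varepsilon/2$, either alternative in Lemma 4(ii) gives $G(p^21_{[-L,L]})\ge c^m$, for every monic $p$ of degree $m-1$. Place the roots of $p$ at the locations of the $m-1$ largest jumps in $[-L,L]$. The other jumps in that interval then have total size at least $c^m(2L)^{-2m}$. Hence there are at least $m$ heavy jumps, for a suitable $c_1$.

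If $n\in\mathcal N_m^-$, Lemma 6(iii) with $(k,r)=(m,0)$ and Lemma 8 give

$$\Pi(\mathcal E)/\underline\pi\le(\log m)^{Cm}\ell^{-2\sigma m}.$$

If $n\in\mathcal N_m^+$ and $G_0$ is one-sided, Lemma 4(iii) also gives $N\ge m+1$. With $(k,r)=(m,1)$ we obtain

$$\Pi(\mathcal E)/\underline\pi\le(\log m)^{Cm}n^{-\delta}.$$

Both bounds imply (17). Lemma 9 gives both assertions of the theorem. ∎

### 6.7. Proof of Corollary 1

The number $l_i$ is the posterior mean of $\tilde P(\{0\})\varphi(Y_i)/f_{\tilde P}(Y_i)\le1$. With probability tending to one, all the $Y_i$ lie in $[-R_n,R_n]$. On that interval, Lemma 3(ii) gives $f_{\tilde P}\ge\pi_0\varphi/2$ for $\tilde P\in\mathcal K(A_0)$. Hence

$$\max_{i\le n}l_i\le2\varepsilon/\pi_0+\Pi\big(\mathcal A\cup\mathcal K(A_0)^c\mid Y^{(n)}\big),$$

and $\varepsilon$ is arbitrary. When all hypotheses are rejected, the false discovery proportion is the fraction of true nulls, which tends to $\pi_0$. ∎

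### 6.8. Proof of Theorem 2

Define $\mathbb M$ and $Z_k$ with $P^*$ in place of $P_0$, and condition on $\zeta=w$. On $\mathcal K(4m^3)$, weak convergence forces $w\le\pi_0+o(1)$. In particular $1-w$ is bounded away from zero, and (14) can be used with $T$ near $1-w$. Lemma 6 and its proof hold for $w\delta_0+\mu$, uniformly in $w$. The only change is that Lemmas 3 and 5 are applied to $w\delta_0+G$, which has one additional fixed atom.

Suppose that $w\le\pi_0-\varepsilon$ and that $w\delta_0+G$ matches $G_0$ to order $2m-2$. Since $\pi_0u(0)q(0)^2\le|q|_0^2$, for $\deg q\le m-1$ we have

$$\bar G(q^2)\ge(1-o(1))|q|_0^2-wu(0)q(0)^2\ge(\varepsilon-o(1))|q|_0^2.\tag{19}$$

Thus $G$ has at least $m$ atoms. Choose $L$ with $2(B/L)^2<\varepsilon/4$. Then Lemma 4(i) gives $\bar G(q^21_{[-L,L]})\ge\varepsilon|q|_0^2/2$ for $\deg q\le m-2$. As in Section 6.6, there are at least $m-1$ heavy jumps. Lemma 6(iii) with $(k,r)=(m-1,1)$ gives

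$$\Pi\big(\zeta\le\pi_0-\varepsilon,\ \tilde Q\in\mathcal K(A_0)\big)\le(\log m)^{Cm}n^{-\delta}\sqrt n\,\Omega Z_{m-1}.\tag{20}$$

For the lower bound, apply Lemma 7 with $d=2m-1$ and $R=2L$. Each point of $\mathcal B$ has a representation of index at most $m$ which charges $0$. This representation has at least $m$ atoms in $[-L,L]$, since otherwise a monic polynomial of degree $m-1$ vanishing on those atoms would contradict Lemma 4(ii). It therefore consists of the atom at $0$ and exactly $m-1$ others, all in $[-L,L]$.

The weight $w$ at $0$ exceeds $\pi_0/2$, by (19) with $\varepsilon=\pi_0/2$, and it is at most $\pi_0+o(1)$. So the prior density of $\zeta$ is bounded below at $w$. Apply the area formula and (a)–(c) with $x_m=0$ and $w_m=w$, for which $\Gamma\le C^m$. There are now only $m-1$ jumps, and the argument of Lemma 8 gives

$$\underline\pi=\Pi(\mathcal K(Cm))\ge c^m\sqrt n\,\Omega Z_{m-1}.$$

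Condition (16) follows from Lemma 6 and (15) as before, and (20) gives (17) for $\mathcal A=\{\zeta\le\pi_0-\varepsilon\}$. By Lemma 9, the posterior concentrates on $\mathcal K(A_0)\cap\{\zeta>\pi_0-\varepsilon\}$. On that set $\zeta\le\pi_0+o(1)$. ∎
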